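# Safe Switching Against the Clairvoyant Optimum: LQR Setting with Unknown Dynamics and Finite Preview

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a switched linear quadratic regulator (LQR) with $m$ unknown modes that must follow an externally chosen sequence of at most $n$ modes. The controller sees $L$ modes ahead, chooses gains and dwell times, and must keep every switch $(\alpha,\beta)$-controllable. Existing guarantees compare the learner with one Riccati-based rule. We compare it with the clairvoyant optimum, which knows the dynamics and the whole sequence.

Our main result is a separation theorem. For every plant and every preview, including $L=1$, a safe learner matches the least worst-case regret of strategies that know that plant, up to an additive $\tilde O(\sqrt{mn})$. We then determine how this least regret depends on the preview. It is $O(n/L)$, and no controller does better on an explicit plant of dimension $O(\log L)$. The exponential decay familiar from predictive control does eventually appear, but it can require a preview exponential in the dimension. With a matching lower bound for learning, this gives the minimax regret $\tilde\Theta(n/L+\sqrt{mn})$.

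## 1 Introduction

Regret analysis in adaptive control usually has an obvious benchmark, the optimal controller for the true plant. For a switched plant driven by an outside agent, the benchmark is itself a difficulty. In the protocol of Chekan, Etesami and Langbort (2026), the agent dictates the order of the modes, and the controller decides how long to stay in each and which gains to apply.

A reactor working through an order book is an example. Each product has its own dynamics, and time spent on it is costly. A changeover made too early passes a large transient to the next product.

The modes and the sequence may each be known ($M$, $S$) or unknown ($\bar M$, $\bar S$). Chekan et al. pose the $MS$ optimum as their Problem 0, then set it aside as too hard and too strong a benchmark. They measure regret against a fixed $M\bar S$ rule instead. This leaves two questions open. How close to Problem 0 can a safe learner get? Which of the two unknowns is responsible for the gap?

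We show that the two unknowns separate. There is a safe learner whose regret against Problem 0 is at most

$$
\underbrace{\mathfrak R_{n,L}(\Theta^*)}_{\text{minimax regret when the plant }\Theta^*\text{ is known}}+\ \tilde O(\sqrt{mn}),
$$

and we find the worst-case order of both terms.

### 1.1 Related Work

For $L=1$, Chekan et al. (2026) obtain regret $\tilde O(m^{1/4}n^{3/4}+n_m)$ against their Riccati rule. Here $n_m$ counts "malignant" switches and can be linear in $n$. An earlier version (Chekan and Langbort, 2023) states $O(m\sqrt n)$ against a rule of the same kind. Its bound on the gap between that rule and an offline program is linear in $n$. For safe learning of a single linear system, square-root regret is known (Schiffer and Janson, 2025; Hutchinson et al., 2026).

With known dynamics and no dwell-time decision, regret decays exponentially in the preview (Yu et al., 2020; Lin et al., 2021). Zhang et al. (2025) prove this for finite mixing MDPs by span contraction. Our Theorem 7(b) is their argument in the weighted seminorm of Hairer and Mattingly (2011). Theorem 7(a) is a standard block argument, as in Lin et al. (2012). What is new about the preview is that the block rate is optimal for a linear system with full-rank Gaussian noise.

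Our algorithm uses three known devices:

- Lazy exponential weights (Geulen et al., 2010). Related reductions compete with finitely many policies under known dynamics (Abbasi-Yadkori et al., 2013; Xu, 2026).
- Mixing with a strictly safe action, as in constrained bandits (Pacchiano et al., 2021).
- A Gaussian change of measure to bound model error, as in Kakade et al. (2020).

Our counting argument follows Goldberg and Jerrum (1995). Our learning lower bound adapts the unknown-sign construction of Cassel et al. (2020).

### 1.2 Contributions

- **Separation (Theorem 14).** Unknown dynamics add $\tilde O(\sqrt{mn})$ to the known-model minimax regret of each individual plant, at every preview. With high probability, every switch is safe.
- **The value of preview (Theorems 7 and 8).** The known-model regret is $O(n/L)$. This is tight against all controllers for $L$ up to $e^{cd}$, where $d$ is the state dimension. For fixed $\alpha$ and $\beta=O(d)$, exponential decay begins by $L=e^{O(d)}$.
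- **The minimax rate (Corollary 16).** Regret against Problem 0 is $\tilde\Theta(n/L+\sqrt{mn})$, with no term for malignant switches.

These results are information-theoretic: the algorithm is not computationally efficient. We assume Gaussian noise and a sequence that is fixed in advance.

### 1.3 Organization and Notations

Section 2 states the problem, and Section 3 treats known modes. Section 4 develops tools for unknown modes. Sections 5 and 6 give the algorithm and its guarantees. Proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. We put $\|z\|_V^2=z^\top Vz$ and $v(x)=1+\|x\|^2$. The letter $C$ denotes quantities bounded by a universal polynomial in the parameters $d,d_u,q,\vartheta,G,1/\gamma$ introduced below. The notation $\tilde O$ hides $C$ and a fixed power of $\log(2n/\delta)$.

## 2 Problem Formulation

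The plant $\Theta^*=(\theta_i^*)_{i\le m}$ has modes $\theta^*_i=(A_i,B_i)$. With $z_t=(x_t,u_t)\in\mathbb R^{d+d_u}$, the dynamics and stage cost are

$$
x_{t+1}=\theta^*_{\sigma(t)}z_t+w_{t+1},\qquad c_t=x_t^\top Q_{\sigma(t)}x_t+u_t^\top R_{\sigma(t)}u_t .
$$

The vectors $x_0,w_1,w_2,\dots$ are independent $\mathcal N(0,I)$. The cost matrices are known and satisfy $I\preceq Q_i,R_i\preceq qI$.

The signal $\sigma$ must follow a sequence $\mathcal I=(i_0,i_1,\dots)$ of length at most $n$, where $n$ is known. Epoch $k$ is spent in mode $i_k$, lasts at least one step, and starts at a state denoted $\xi_k$. With *preview* $L\ge1$, the modes $i_0,\dots,i_{k+L}$ are known during epoch $k$, with an end marker after the last mode. A *controller* is any causal, possibly randomized rule that observes $x_t$, decides whether to switch, and chooses $u_t$.

**Definition 1** (Chekan et al., 2026). Let $0<\alpha<1$ and $\beta>0$, and let $\mathcal F_k$ be the observed history at the start of epoch $k$. The epoch is *$(\alpha,\beta)$-controllable* if

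$$
\mathbb E\big[\|\xi_{k+1}\|^2\mid\mathcal F_k\big]\le\alpha\|\xi_k\|^2+\beta. \tag{1}
$$

**Definition 2.** A *plan* $a=(\tau;K_0,\dots,K_{\tau-1})$ applies $u_s=K_sx_s$ for $\tau$ steps and then switches. Write $\mathbb E_x^{\theta,a}$ for expectation when it is run on a mode $\theta$ from $x$, and put $S=\sum_{s<\tau}\|z_s\|^2$.

- The plan is *safe* for $\theta$ if $\mathbb E_x^{\theta,a}\|x_\tau\|^2\le\alpha\|x\|^2+\beta$ for all $x$.
- Its *energy* $\mathcal E_\theta(a)$ is the mean of $S$ when $x\sim\mathcal N(0,I)$.

Under a plan, $x_\tau\sim\mathcal N(\Phi x,W)$ with $W\succeq I$. Safety means $\|\Phi\|^2\le\alpha$ and $\operatorname{tr}W\le\beta$, which forces $\beta\ge d$. Also $\mathbb E_x^{\theta,a}S\le\mathcal E_\theta(a)v(x)$.

**Problem 0.** Given $\Theta^*$ and $\mathcal I$, choose switching times and time-varying gains to minimize the expected total cost subject to (1). Equivalently, choose one safe plan for each epoch.

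Denote the value of Problem 0 by $J_*(\Theta^*,\mathcal I)$. The *regret* of a controller is

$$
R(\mathcal I)=\mathbb E\sum_tc_t-J_*(\Theta^*,\mathcal I).
$$

Put $\Xi=\beta/(1-\alpha)$. Under safe plans, $\mathbb E\|\xi_k\|^2\le\Xi$ for all $k$.

**Assumption 3.** The constants $\vartheta$, $G_0$, $\gamma\in(0,\frac{1-\alpha}2]$ and $G\ge24qG_0\Xi^5$ are known, and $\|\theta_i^*\|\le\vartheta$. For each mode $i$, the learner is given:

1. a *fallback plan* $a_i^0$ whose energy on $\theta_i^*$ is at most $G_0$, and which satisfies $\mathbb E_x^{\theta_i^*,a_i^0}\|x_\tau\|^2\le\alpha\|x\|^2+\beta-\gamma v(x)$ for all $x$;
2. an estimate $\theta_i^0$ with $\|\theta_i^0-\theta_i^*\|_F\le\varepsilon_0:=\gamma/(12\beta\sqrt G)$.

Chekan et al. likewise assume a stabilizing gain and an initial estimate for each mode. If $\|(A+BK)^t\|\le\kappa_0(1-\gamma_0)^t$ and $\beta\ge1+d\kappa_0^2/\gamma_0$, then holding $K$ long enough is a fallback plan with $\gamma=\min\{\alpha,1-\alpha\}/2$.

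## 3 Known-Modes and Unknown-Sequence ($M\bar S$) Setup

Call a plan *admissible* for $\theta$ if it is safe and $\mathcal E_\theta(a)\le G$. Such plans have $\tau\le G$ and $\|K_s\|_F^2\le G$, and they form a compact set. The energy bound does not change Problem 0.

**Lemma 4.** Under Assumption 3, Problem 0 has a minimizer consisting of admissible plans.

**Definition 5.** A *strategy* for a model $\Theta$ draws a random seed and then selects an admissible plan in each epoch.

- In the *scheduled* class, $\Pi=\mathrm{sch}$, the plan is a Borel function of the seed and the revealed modes.
- In the *feedback* class, $\Pi=\mathrm{fb}$, it may also depend on $\xi_k$.

Let $J(\Theta,\pi,\mathcal I)$ be the expected cost of a strategy $\pi$. Let $J_*^\Pi(\Theta,\mathcal I)$ be its infimum over class-$\Pi$ strategies that see all of $\mathcal I$. The *known-model minimax regret* is

$$
\mathfrak R^\Pi_{n,L}(\Theta)=\inf_\pi\max_{\mathcal I}\big[J(\Theta,\pi,\mathcal I)-J_*^\Pi(\Theta,\mathcal I)\big],
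$$

where $\pi$ ranges over class-$\Pi$ strategies with preview $L$.

Scheduled strategies have the decision variables of Problem 0. For the true plant, Lemma 4 gives $J_*^{\rm fb}\le J_*^{\rm sch}=J_*$. Define

$$
L_*=4\Xi e^{5\Xi},\qquad\Lambda_{\rm sch}=qG\Xi^2,\qquad\Lambda_{\rm fb}=3qGL_*^2 .
$$

The safety constraint forces every strategy to forget its starting state, in the following sense.

**Lemma 6.** Fix a model, a class-$\Pi$ strategy, its seed, and $\mathcal I$. Let $\ell_k$ be the expected cost of epoch $k$. There are functions $h_k$ with $|h_k|\le\Lambda_\Pi v$, equal to zero after the last epoch, such that $\mathbb Eh_0(\xi_0)=0$ and

$$
\mathbb E_x^{\theta_{i_k},a}\big[\mathsf c^a+h_{k+1}(x_\tau)\big]=\ell_k+h_k(x)\quad\text{for all }x. \tag{2}
$$

Here $a$ is the plan selected at $\xi_k=x$, and $\mathsf c^a$ is its epoch cost.

**Theorem 7 (Upper bounds for preview).** For every model whose modes have admissible plans:

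(a) $\mathfrak R^{\rm sch}_{n,L}\le qG\Xi^2\,n/L$.

(b) $\mathfrak R^{\rm fb}_{n,L}\le4qGL_*^2\,n\,e^{-L/L_*}$.

**Theorem 8 (Lower bound for preview).** There is an absolute constant $C_0$ with the following property. For each even $d$ there is a three-mode plant satisfying Assumption 3 with $\alpha=0.9$, $\beta=2d$, $\gamma=0.05$, $q=6$, $\vartheta=1$ and $G_0=d$. If $d\ge C_0\log(2L)$ and $n\ge2L+6$, then every controller with preview $L$ has

$$
\max_{\mathcal I}R(\mathcal I)\ge\frac{dn}{448L}.
$$

The controller may know the plant and need not be safe. For scheduled strategies, the bound holds for every even $d$.

In this plant the optimal dwell times alternate between short and long. The correct phase depends on the parity of a run that ends beyond the preview. Noise can eventually repair a wrong phase, but only through an exponentially rare fluctuation. Since $L_*=e^{O(d)}$ here, Theorem 7(b) shows that the requirement $d\gtrsim\log L$ is necessary.

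## 4 Unknown-Modes and Unknown-Sequence ($\bar M\bar S$) Setup

Let $\mathcal D_i=\{\theta:\|\theta-\theta_i^0\|_F\le\varepsilon_0\}$. Let $\mathcal D$ be the set of models in $\prod_i\mathcal D_i$ all of whose modes have admissible plans. Then $\Theta^*\in\mathcal D$.

### 4.1 Confidence Bound Construction

Summing over the past steps spent in mode $i$, define

$$
V_i=I+\sum z_tz_t^\top,\qquad\hat\theta_i=\Big(\theta_i^0+\sum x_{t+1}z_t^\top\Big)V_i^{-1},
$$

$$
r_i=1+\sqrt{2d\log\frac{md\det V_i}{\delta}}+\frac{\|V_i\|^{1/2}}n,\qquad\mathcal C_i=\big\{\theta:\|(\theta-\hat\theta_i)V_i^{1/2}\|_F\le r_i\big\}.
$$

**Lemma 9.** With probability at least $1-\delta$, at all times and for all $i$, the set $\mathcal C_i$ contains every $\theta$ with $\|\theta-\theta_i^*\|_F\le1/n$.

We call this the *good event*.

### 4.2 Plans Under Model Error

Put $M_s=\binom{I}{K_s}$, and define the *width* of a plan at $x$ by

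$$
\omega(x,a,V)^2=\|M_0x\|_{V^{-1}}^2+\sum_{s=1}^{\tau-1}\|V^{-1/2}M_s\|_F^2 .
$$

**Lemma 10.** Let $\theta,\theta'\in\mathcal D_i$, and let $a$ be admissible for $\theta$.

(a) We have $\mathbb E_x^{\theta',a}S\le4Gv(x)$ and $\mathbb E_x^{\theta',a}\|x_\tau\|^2\le\alpha\|x\|^2+\beta+\gamma v(x)$.

(b) Suppose $V\succ0$ and $\|(\theta-\theta')V^{1/2}\|\le2r$. Every function $f$ of the trajectory with $|f|\le1+S+\|x_\tau\|^2$ satisfies

$$
\big|\mathbb E_x^{\theta',a}f-\mathbb E_x^{\theta,a}f\big|\le25\,r\,(Gv(x))^{3/2}\,\omega(x,a,V).
$$

### 4.3 A Finite Family of Models

A fine net of models is not enough for our purpose. Dwell times are integers, so an arbitrarily small change in $\theta$ can make one infeasible and change $J_*$ by an amount of order $n$. We therefore also group models by which plans they admit.

**Lemma 11.** For each class $\Pi$, the set $\mathcal D$ has a partition into $N$ cells, with $\log N\le Cm\log(2n)$, such that any $\Theta,\Theta'$ in the same cell satisfy the following.

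1. For all $i$, $\|\theta_i-\theta'_i\|_F\le1/n$.
2. For each class-$\Pi$ strategy $\pi$ for $\Theta$, there is a class-$\Pi$ strategy $\pi'$ for $\Theta'$, with the same preview, such that $|J(\Theta,\pi,\mathcal I)-J(\Theta',\pi',\mathcal I)|\le1$ for all $\mathcal I$.

## 5 Algorithm Design

The usual optimistic algorithm acts on the plausible model of least cost. With a short preview, that model cannot be identified in advance, because its cost depends on modes not yet revealed. We instead run exponential weights on the costs that the models *predict*. This gives optimism in hindsight.

For each cell $e$ of Lemma 11, fix a model $\Theta^e$ in the cell. Fix also a strategy $\pi^e$ for it, with preview $L$, whose worst-case regret is at most $\mathfrak R^\Pi_{n,L}(\Theta^e)+1$. Call this pair *expert* $e$.

Draw each expert's seed once. Let $\ell_k(e)$ be the expected cost of epoch $k$ when $\pi^e$, with this seed, is run on $\Theta^e$ from the start. It is determined by the revealed modes and lies in $[0,\bar\ell]$, where $\bar\ell=qG(1+\Xi)$. Set

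$$
H=\big\lceil\sqrt{n/m}\,\big\rceil,\qquad\eta=\frac1{H\bar\ell},\qquad p_k(e)\propto\mathbf 1\{e\text{ is active}\}\exp\Big(-\eta\sum_{j<k}\ell_j(e)\Big).
$$

**Algorithm 1.** Initially every expert is active. At the start of epoch $k$:

1. If $H$ divides $k$, recompute all $V_i,r_i,\mathcal C_i$. Permanently deactivate each expert with $\theta_i^e\notin\mathcal C_i$ for some $i$, unless this would leave none. Draw $e_k\sim p_k$.
2. If $H$ does not divide $k$, keep $e_k=e_{k-1}$ with probability $\exp(-\eta\ell_{k-1}(e_{k-1}))$. Otherwise draw $e_k\sim p_k$.
3. Let $a_k$ be the plan that expert $e_k$ selects at $\xi_k$. Using the last computed $V_i$ and $r_i$, set
$$
\omega_k=\omega(\xi_k,a_k,V_{i_k}),\qquad\lambda_k=\min\Big\{\frac12,\ \frac{25\,r_{i_k}G^{3/2}v(\xi_k)^{1/2}\omega_k}{\gamma}\Big\}.
$$
4. With probability $\lambda_k$, run the fallback plan $a^0_{i_k}$. Otherwise run $a_k$.

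Step 4 lets the learner use plans on the boundary of the safe set. Uncertainty then costs an amount proportional to its size, rather than a whole extra step of dwell time.

## 6 Theoretical Guarantees

Throughout this section, Assumption 3 holds, $n\ge m$ and $0<\delta\le n^{-2}$.

### 6.1 $(\alpha,\beta)$-Controllability

**Theorem 12.** With probability at least $1-\delta$, Algorithm 1 satisfies (1) in every epoch. Moreover, every plan it runs is surely safe for the true mode with parameters $(\alpha+\gamma,\beta+\gamma)$.

### 6.2 Regret Bound Analysis

**Proposition 13.** Let $e^\circ$ be the expert whose cell contains $\Theta^*$. For every $\mathcal I$, Algorithm 1 satisfies

$$
\mathbb E\sum_tc_t\le J(\Theta^{e^\circ},\pi^{e^\circ},\mathcal I)+\tilde O\big(\Lambda_\Pi\sqrt{mn}\big).
$$

**Theorem 14 (Separation).** For either class $\Pi$, every $L\ge1$, every plant $\Theta^*$ and every $\mathcal I$, Algorithm 1 satisfies

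$$
R(\mathcal I)\ \le\ \mathbb E\sum_tc_t-J_*^\Pi(\Theta^*,\mathcal I)\ \le\ \mathfrak R^\Pi_{n,L}(\Theta^*)+\tilde O\big(\Lambda_\Pi\sqrt{mn}\big).
$$

For $\Pi=\mathrm{sch}$, all constants are polynomial in the problem parameters. The additive term cannot be improved in $m$ or $n$.

**Theorem 15.** Let $m\ge2$ and $n\ge2m$. There is a family of scalar plants satisfying Assumption 3, with common side information and absolute parameter values, and one sequence $\mathcal I$, such that the following holds. Every controller has $R(\mathcal I)\ge c_0\sqrt{mn}$ on some plant of the family, even if it knows $\mathcal I$. Here $c_0>0$ is absolute.

Theorems 7, 8, 12, 14 and 15 together give the following.

**Corollary 16.**

(a) With $\Pi=\mathrm{sch}$, Algorithm 1 has $R(\mathcal I)\le Cn/L+\tilde O(\sqrt{mn})$ for all $\mathcal I$.

(b) With $\Pi=\mathrm{fb}$ and $L\ge L_*\log n$, it has $R(\mathcal I)=\tilde O(L_*^2\sqrt{mn})$ for all $\mathcal I$.

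(c) Let $m\ge3$ and $n\ge\max\{2m,2L+6\}$. Consider the problems with $G=24qG_0\Xi^5$ in which $d,d_u,q,\vartheta,\beta,G_0,1/\gamma$ are at most $C_1\log n$, for a large absolute constant $C_1$. Among learners that are safe with probability $1-n^{-2}$, the minimax regret is $n/L+\sqrt{mn}$ up to powers of $\log n$.

## 7 Conclusion

The clairvoyant optimum is a usable benchmark for safe switching. Unknown dynamics cost $\tilde O(\sqrt{mn})$ at every preview, and the remaining gap is due to the unknown sequence. Because dwell times are discrete decisions, that gap can decay as slowly as $1/L$ over an exponentially long range of previews.

Two questions remain open. One is whether a polynomial-time algorithm achieves the separation. The other is whether Theorem 14 extends from the strategies of Definition 5 to all known-model controllers satisfying (1).

## Appendix A: Preliminaries and Supplementary Results

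**Fact A1** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $z_t$ be adapted, let $g_{t+1}$ be conditionally standard normal, and put $V_T=I+\sum_{t<T}z_tz_t^\top$. With probability at least $1-\delta'$, for all $T$,

$$
\Big\|\sum_{t<T}z_tg_{t+1}\Big\|_{V_T^{-1}}^2\le2\log\big(\det(V_T)^{1/2}/\delta'\big).
$$

**Fact A2** (Renegar, 1992; Pollack and Roy, 1993). Let $s,D\ge2$.

1. If a subset of $\mathbb R^{k+l}$ is defined by signs of $s$ polynomials of degree at most $D$, then its projection to $\mathbb R^l$ is defined by signs of $(sD)^{O(kl)}$ polynomials of degree $(sD)^{O(k)}$.
2. Any $s$ polynomials of degree at most $D$ on $\mathbb R^l$ realize at most $(O(sD))^l$ sign vectors.

**Lemma A3.** Let $P,P'$ be nondegenerate Gaussian laws. Let $U$ be the squared norm of an affine function, with mean at most $u$ under both laws. If $|f|\le U$, then $|Pf-P'f|\le u\sqrt{12\,\mathrm{KL}(P\|P')}$.

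*Proof.* Write the difference of the densities as $(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$. Cauchy–Schwarz and $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}$ give

$$
|Pf-P'f|^2\le2(PU^2+P'U^2)\,\mathrm{KL}.
$$

Finally, every Gaussian vector $Y$ satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. ∎

**Lemma A4.** Let $\mu=e^{-5\Xi}$ and $\kappa=\mu/(2\beta)$, and define the seminorm

$$
[\varphi]=\sup_{x,y}\frac{\varphi(x)-\varphi(y)}{2+\kappa\|x\|^2+\kappa\|y\|^2}.
$$

Write $P^a\varphi(x)=\mathbb E^{\theta,a}_x\varphi(x_\tau)$. For any safe plans $a,a'$ and all $x,y$,

$$
P^a\varphi(x)-P^{a'}\varphi(y)\le(1-1/L_*)\,[\varphi]\,\big(2+\kappa\|x\|^2+\kappa\|y\|^2\big).
$$

*Proof.* We follow Hairer and Mattingly (2011). Scale so that $[\varphi]=1$. After adding a constant, $|\varphi(x)|\le1+\kappa\|x\|^2$. Put $s=\|x\|^2+\|y\|^2$, and note that $1/L_*=\kappa(1-\alpha)/2$.

If $s\ge4\Xi$, the left side is at most $2+\kappa(\alpha s+2\beta)\le2+\kappa s-s/L_*$. This suffices because $s\ge2+\kappa s$.

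Now let $s<4\Xi$. Under either plan, $x_\tau=Y+w_\tau$ with $Y$ independent of $w_\tau$ and $\mathbb E\|Y\|^2\le5\Xi-d$. By Jensen's inequality, the density of $x_\tau$ at $u$ is at least $(2\pi)^{-d/2}\exp(-\|u\|^2-\mathbb E\|Y\|^2)$. So both laws dominate $\mu\,\mathcal N(0,I/2)$. Cancelling this common part bounds the left side by

$$
2(1-\mu)+\kappa(\alpha s+2\beta)=2-\mu+\kappa\alpha s.
$$

This suffices because $1/L_*\le\min\{\mu/2,1-\alpha\}$. ∎

**Lemma A5.** Suppose each epoch runs a plan that has $\tau\le G$ and satisfies the two bounds of Lemma 10(a) on the plant being run. Let $S_k$ be the value of $S$ in epoch $k$. Then $Z=\max_k\big(v(\xi_k)+S_k\big)$ satisfies $\mathbb EZ^4\le C\log^4(2n)$.

*Proof.* There are at most $nG$ steps. Let $\bar w$ be the largest norm among $x_0$ and the first $\lfloor nG\rfloor$ noise vectors. Each plan has $\|\Phi\|^2\le\alpha+\gamma\le1-\gamma$ and $\operatorname{tr}W\le2\beta$. Hence

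$$
\|\xi_{k+1}\|\le\sqrt{1-\gamma}\,\|\xi_k\|+\sqrt{2\beta G}\,\bar w,
$$

so $\|\xi_k\|\le C\bar w$. The linear map from $\xi_k$ and the epoch's noise to $(z_s)_{s<\tau}$ has squared norm at most $8G$. Thus $Z\le C(1+\bar w^2)$, and Gaussian tail bounds finish the proof. ∎

## Appendix B: Omitted Proofs

### B.1 Proofs of Section 3

**Proof of Lemma 4.** Each $\xi_k$ has covariance at least $I$, so a plan's energy is at most the expected cost of its epoch. The fallback schedule is feasible, so a minimizer exists by compactness.

Let $\ell_j$ be the minimizer's expected epoch costs, extended by zero after the end, and let $M=\ell_k$ be the largest. It suffices to show $M\le G$.

Replace plans $k,\dots,l$ by fallbacks. Each then costs at most $F=qG_0(1+\Xi)$. For $j>l$, the quadratic part of the cost of epoch $j$, as a function of $\xi_j$, has norm at most $\ell_j$. So the replacement raises that epoch's cost by at most $\Xi\alpha^{j-l-1}\ell_j$. Optimality gives

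$$
\sum_{j=k}^l\ell_j\le F(l-k+1)+\Xi s_l,\qquad s_l:=\sum_{j>l}\alpha^{j-l-1}\ell_j\le\Xi M. \tag{3}
$$

Let $h=\lceil4\Xi^4\rceil$ and $l_1=k+h-1$. Summing geometric series and using (3) at $l_1$,

$$
\sum_{l=k}^{l_1}s_l\le\Xi\Big(\sum_{j=k}^{l_1}\ell_j+s_{l_1}\Big)\le\Xi Fh+2\Xi^3M.
$$

By (3), $M\le Fh+\Xi s_l$ for $k\le l\le l_1$. Averaging over $l$ gives $M\le Fh+\Xi^2F+M/2$. Therefore $M\le12\Xi^4F\le G$. ∎

**Proof of Lemma 6.** Let $J_k(x)$ be the strategy's expected cost from epoch $k$ onward, given $\xi_k=x$. Then $h_k=J_k-\mathbb EJ_k(\xi_k)$ satisfies (2).

For a scheduled strategy,

$$
J_k(x)=x^\top P_kx+\text{const},\qquad0\preceq P_k\preceq\frac{qG}{1-\alpha}I\preceq qG\Xi\,I. \tag{4}
$$

This gives $|h_k|\le qG\Xi^2v$.

For a feedback strategy, the expected epoch cost lies between $0$ and $qGv(x)$. Its seminorm is therefore at most $qG/\kappa\le qGL_*$. Lemma A4 gives $[J_k]\le qGL_*+(1-1/L_*)[J_{k+1}]$, and so

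$$
[J_k]\le qGL_*^2. \tag{5}
$$

Since $\kappa\Xi\le1$, it follows that $|h_k|\le3qGL_*^2v$. ∎

**Proof of Theorem 7.** (a) Cut the sequence into blocks of $L+1$ epochs. Each block is visible when it begins. Run the admissible plans that are optimal for that block alone, started from $\mathcal N(0,I)$.

Under any schedule, the covariance $\Sigma$ at the start of a block satisfies $\Sigma\succeq I$ and $\operatorname{tr}\Sigma\le\Xi$. By (4), applied to the block, its actual cost exceeds its cost from covariance $I$ by an amount in $[0,qG\Xi^2]$. For the first block this amount is zero. So the clairvoyant pays at least the sum of the block optima, and we pay at most $qG\Xi^2n/L$ more.

(b) Let $J_j$ be the optimal cost-to-go for $\mathcal I$. In epoch $k$, let $\hat J_j$ be the optimal cost-to-go for the sequence truncated after epoch $k+L$. Minimizing plans $a_j(x)$ and $\hat a_j(x)$ exist and can be chosen Borel, by compactness and continuity. We run $\hat a_k(\xi_k)$.

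The differences $D_j=J_j-\hat J_j$ satisfy

$$
P^{a_j(x)}D_{j+1}(x)\le D_j(x)\le P^{\hat a_j(x)}D_{j+1}(x).
$$

Lemma A4 gives $[D_j]\le(1-1/L_*)[D_{j+1}]$. Since $D_{k+L+1}=J_{k+L+1}$, (5) yields $[D_{k+1}]\le qGL_*^2e^{-L/L_*}$.

By optimality of $\hat a_k(x)$ in the truncated problem, its suboptimality in the true Bellman equation is at most

$$
P^{\hat a_k(x)}D_{k+1}(x)-P^{a_k(x)}D_{k+1}(x)\le[D_{k+1}]\,(2+2\kappa\|x\|^2).
$$

At $x=\xi_k$ this has mean at most $4[D_{k+1}]$. Summing over $k$ proves (b). ∎

**Proof of Theorem 8.** In this proof, $C$ denotes absolute constants.

*Step 1: the plant.* Let $d=2b$, write $x=(x^1,x^2)\in\mathbb R^b\times\mathbb R^b$, and put $\rho^2=149/184$. Take $B_i=0$, $R_i=I$ and $Q_i=q_iI$, where

$$
A_0x=(\rho x^2,0),\quad A_1x=(0,x^1/\sqrt2),\quad A_2x=(x^2/\sqrt2,0),\qquad(q_0,q_1,q_2)=(1,1,6).
$$

All plans are safe, and one step with zero input is a fallback plan.

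Let $\nu=\lfloor(n-1)/(2L+5)\rfloor$, so that $\nu\ge1$ and $n\le14L\nu$. Draw $N_1,\dots,N_\nu$ independently and uniformly from $\{L+1,L+2\}$, and use the sequence

$$
\mathcal I=0\,(12)^{N_1}\,0\,(12)^{N_2}\cdots0\,(12)^{N_\nu}\,0 .
$$

Call each pair $12$ a *cycle* and each run $(12)^{N_j}$ a *round*. A cycle is *short* if its mode-1 epoch lasts one step, and *long* otherwise.

We discard input costs and all steps after the first step of the last epoch. Let $T$ be the resulting number of steps. Given $\mathcal I$, the event $\{t<T\}$ is decided before $w_t$ is drawn, so the expected cost is at least $d\,\mathbb ET$. We may assume that both are finite.

Let $y_t=(\|x_t^1\|^2,\|x_t^2\|^2)^\top/b$. Its conditional mean evolves by $y\mapsto D_{\sigma(t)}y+\mathbf 1$, where

$$
D_0=\rho^2e_1e_2^\top,\qquad D_1=\tfrac12e_2e_1^\top,\qquad D_2=\tfrac12e_1e_2^\top .
$$

Along the realized signal $\sigma$, define the *nominal* path by $\bar y_0=\mathbf 1$ and $\bar y_{t+1}=D_{\sigma(t)}\bar y_t+\mathbf 1$. The nominal cost is $\bar J=\sum_{t<T}q_{\sigma(t)}\mathbf 1^\top\bar y_t$. For a fixed schedule, the expected cost is $b\bar J$.

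*Step 2: the nominal cost.* Write $\bar y=(1+Y,1+Y')$. Then $Y,Y'\in[0,1]$, and $Y'=0$ before every mode-0 step. We count three kinds of *faults*:

- a *surplus step*, meaning a step beyond the first in mode 0 or 2, or beyond the second in mode 1;
- a *repeat*, meaning a cycle of the same type as the preceding cycle of its round;
- a round whose last cycle is long.

Let $F$ be the number of faults.

A surplus step in mode 0 or 1 leaves $\bar y$ unchanged and costs at least 2. Deleting the surplus steps of a mode-2 epoch saves at least 12 per step and raises the exit value of $Y$ by at most $1/2$. Each later step halves or erases this change, so later costs rise by at most 6. Hence deleting all surplus steps lowers $\bar J$ by at least 2 per step.

Now suppose there are no surplus steps. A round starts at $Y=\rho^2$, and a cycle entered at $Y\in[3/4,1]$ acts as follows.

| Type | Nominal cost | Next value $Y^+$ |
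|---|---|---|
| short | $17+4Y$ | $3/4+Y/4$ |
| long | $39/2+3Y/2$ | $3/4$ |

Define

$$
g_{\rm short}(Y)=\frac{280Y-210}{64},\qquad g_{\rm long}(Y)=\frac{96Y-61}{64},\qquad g=\min\{g_{\rm short},g_{\rm long}\}.
$$

The two lines cross at $\rho^2\in(3/4,15/16)$, and $g=g_{\rm short}$ to the left of it. Substitution shows that, for either type,

$$
\text{cost}+g(Y^+)=\tfrac{1309}{64}+g_{\rm type}(Y).
$$

Thus a round of $N$ cycles, together with the following mode-0 step, costs

$$
\tfrac{1309}{64}N+g(\rho^2)+2+\sum_{j=1}^N\big[g_{{\rm type}(j)}(Y_j)-g(Y_j)\big]+\big[Y_{N+1}-g(Y_{N+1})\big].
$$

The $j$th bracket vanishes unless cycle $j$ is a repeat. It equals $11/64$ for a repeated long cycle and exceeds $23/64$ for a repeated short one. The final bracket is:

- $48/64$ if the round ends with a long cycle;
- $31/64$ if it ends long, short;
- at least $29/64$ if it ends short, short.

So the brackets total at least $31/64$ plus $11/64$ per fault. They total exactly $31/64$ for the alternating pattern that ends with a short cycle. This fault-free schedule is feasible in Problem 0. Therefore, on every realization,

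$$
\bar J\ge\frac{J_*}{b}+\frac{11}{64}F. \tag{6}
$$

*Step 3: faults are unavoidable.* The type of the first cycle of round $j$ is decided before the preview reveals anything about $N_j$. With probability $1/2$, alternating from that type would end in a long cycle. The round then contains a fault. Hence $\mathbb EF\ge\nu/2$.

For scheduled strategies, the expected cost is at least $b\,\mathbb E\bar J$, and the theorem follows from (6). It remains to show that reacting to the noise gains little.

*Step 4: fluctuations matter only at departures from a default rule.* Condition on $\mathcal I$ and put $\varepsilon_t=y_t-\bar y_t$. Then $\varepsilon_{t+1}-D_{\sigma(t)}\varepsilon_t$ is a martingale difference, and $\mathbb E\varepsilon_0=0$.

The default rule takes no surplus step. After one step in mode 1, it stays exactly when the round has a preceding cycle and that cycle was short. Every departure from this rule is a surplus step, creates a repeat, or makes a first cycle long. So there are at most $F+\nu$ departures.

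Continue $\sigma(0),\dots,\sigma(t-1)$ by the default rule to the end of $\mathcal I$, and call the continuation $\hat\sigma$. Define the row vector

$$
\phi_t=\sum_{j\ge0}q_{\hat\sigma(t+j)}\mathbf 1^\top D_{\hat\sigma(t+j-1)}\cdots D_{\hat\sigma(t)} .
$$

Then $\|\phi_t\|\le C$, $\phi_T=0$, and $\phi_{t+1}$ is determined before $w_{t+1}$. Telescoping $\phi_t\varepsilon_t$ gives

$$
\mathbb E\sum_{t<T}q_{\sigma(t)}\mathbf 1^\top\varepsilon_t=\mathbb E\sum_{t<T}\big(q_{\sigma(t)}\mathbf 1^\top+\phi_{t+1}D_{\sigma(t)}-\phi_t\big)\varepsilon_t .
$$

The sums are integrable because the expected cost and $\mathbb ET$ are finite. The coefficient on the right vanishes whenever the controller follows the default rule. Averaging over $\mathcal I$ and using (6),

$$
\frac{\mathbb ER(\mathcal I)}b\ge\frac{11}{64}\mathbb EF-C\,\mathbb E\sum_{\text{departures }t}\|\varepsilon_t\|_\infty . \tag{7}
$$

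*Step 5: fluctuations are small.* Each half of the state updates as $x^j_{t+1}=sx^l_t+w^j_{t+1}$, for some $l$ and some $s\in[0,\rho]$. Let $\upsilon$ be the component of $w^j_{t+1}$ along $x_t^l$, and let $\chi$ be the norm of the remainder. Then

$$
\|x^j_{t+1}\|=\big\|\big(s\|x_t^l\|+\upsilon,\ \chi\big)\big\|,\qquad\sqrt{\bar y^j_{t+1}}=\Big\|\Big(s\sqrt{\bar y_t^l},\ 1\Big)\Big\|.
$$

Let $\zeta_{t+1}$ be the larger value of $(|\upsilon|+|\chi-\sqrt b|)/\sqrt b$ over the two halves. Define $\zeta_0$ from $x_0$ in the same way, using a fixed direction. By rotational invariance, $\zeta_t$ has a fixed law and is independent of the past.

The quantity $\Delta_t=\max_j\big|\sqrt{y^j_t}-\sqrt{\bar y^j_t}\big|$ satisfies $\Delta_0\le\zeta_0$ and $\Delta_{t+1}\le\rho\Delta_t+\zeta_{t+1}$. Hence $\Delta_t^2\le C\sum_{j\le t}\rho^j\zeta_{t-j}^2$.

Fix $\epsilon\in(0,1)$ and put $\psi_t=(\zeta_t^2-\epsilon^2)_+$. The variable $\zeta_t$ has mean $O(b^{-1/2})$ and is an $O(b^{-1/2})$-Lipschitz function of a Gaussian vector. Gaussian concentration gives $\mathbb E\psi_t\le C_\epsilon e^{-c_\epsilon b}$. Moreover,

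$$
\|\varepsilon_t\|_\infty\le3\Delta_t+\Delta_t^2\le3\epsilon+\frac{4\Delta_t^2}\epsilon\le C\epsilon+\frac C\epsilon\sum_{j\le t}\rho^j\psi_{t-j}.
$$

By Wald's identity and $T\le2n+F$, the subtracted term in (7) is at most

$$
C\epsilon(\mathbb EF+\nu)+C'_\epsilon e^{-c_\epsilon b}(2n+\mathbb EF)\le\big(3C\epsilon+57L\,C'_\epsilon e^{-c_\epsilon b}\big)\mathbb EF .
$$

Choose $\epsilon$, and then $C_0$, so that the last parenthesis is at most $3/64$. Then

$$
\mathbb ER(\mathcal I)\ge\frac{b\,\mathbb EF}8\ge\frac{b\nu}{16}\ge\frac{dn}{448L}.\qquad∎
$$

### B.2 Proofs of Section 4

**Proof of Lemma 9.** We have

$$
(\hat\theta_i-\theta_i^*)V_i^{1/2}=\Big(\theta_i^0-\theta_i^*+\sum w_{t+1}z_t^\top\Big)V_i^{-1/2}.
$$

The initial error contributes at most 1. Apply Fact A1 to each of the $md$ rows, with regressors $z_t\mathbf 1\{\sigma(t)=i\}$ and $\delta'=\delta/(md)$. The last term of $r_i$ covers a perturbation of size $1/n$. ∎

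**Proof of Lemma 10.** (a) Run both modes with the same noise, and let $\mathbf z,\mathbf z'$ be the stacked vectors $(z_s)_{s<\tau}$. The trajectory under $\theta'$ is the trajectory under $\theta$ driven by the noise $w_{s+1}+(\theta'-\theta)z'_s$.

Under $\theta$, the linear maps from the noise to $\mathbf z$ and to $x_\tau$ have squared Frobenius norms at most $G$ and $\beta$. Hence $\|\mathbf z'-\mathbf z\|\le2\varepsilon_0\sqrt G\|\mathbf z'\|\le\|\mathbf z'\|/2$. So $\|\mathbf z'\|\le2\|\mathbf z\|$, which is the first bound.

Similarly, $\|x'_\tau-x_\tau\|\le4\varepsilon_0\sqrt\beta\|\mathbf z\|$. This has $L^2$ norm at most $\gamma\sqrt{v(x)}/(3\sqrt\beta)$, while $x_\tau$ has $L^2$ norm at most $\sqrt{\beta v(x)}$. Expanding the square gives the second bound.

(b) By (a), $U=1+S+\|x_\tau\|^2$ has mean at most $5Gv(x)$ under both modes. The divergence from the trajectory law under $\theta$ to the law under $\theta'$ is

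$$
\frac12\mathbb E_x^{\theta,a}\sum_{s<\tau}\|(\theta-\theta')z_s\|^2\le2r^2\,\mathbb E_x^{\theta,a}\sum_{s<\tau}\|M_sx_s\|_{V^{-1}}^2\le2r^2Gv(x)\,\omega^2 .
$$

Apply Lemma A3, noting that $5\sqrt{24}<25$. ∎

**Proof of Lemma 11.** Fix $\epsilon\le1/(2n)$. For each $\tau\le G$, partition the gain sequences with entries in $[-\sqrt G,\sqrt G]$ into boxes of diameter at most $\epsilon$. There are at most $\epsilon^{-C}$ boxes. The *pattern* of $\theta$ is the set of boxes that contain a plan admissible for $\theta$.

For fixed $\tau$, admissibility is given by $d+2$ polynomial inequalities in $(\theta,K_0,\dots,K_{\tau-1})$, each of degree $O(dG)$. Two of them bound $\operatorname{tr}W$ and the energy. The other $d$ say that the elementary symmetric functions of the eigenvalues of $\alpha I-\Phi^\top\Phi$ are nonnegative.

By Fact A2(1), whether a given box lies in the pattern is decided by the signs of at most $2^C$ polynomials in $\theta$, each of degree at most $2^C$. Applying Fact A2(2) to the polynomials of all boxes together, there are at most $\epsilon^{-C}$ patterns, after enlarging $C$.

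Partition each $\mathcal D_i$ by pattern and by a grid of diameter $\epsilon$. Taking products over the modes gives $\log N\le Cm\log(1/\epsilon)$ and the first claim.

Now let $\Theta,\Theta'$ share a cell. For each mode and each box in its pattern, fix a plan in that box admissible for $\theta'_i$. Let $\pi'$ replace each plan $a$ selected by $\pi$ with the fixed plan $a'$ in the same box. This preserves the class and the preview.

Fix the seed, and take the functions $h_k$ of $(\Theta,\pi)$. Telescoping (2) along the trajectory of $(\Theta',\pi')$ shows that the difference of costs is

$$
\sum_k\mathbb E\Big[\mathbb E_{\xi_k}^{\theta'_{i_k},a'}\big(\mathsf c^{a'}+h_{k+1}(x_\tau)\big)-\mathbb E_{\xi_k}^{\theta_{i_k},a}\big(\mathsf c^a+h_{k+1}(x_\tau)\big)\Big].
$$

The closed-loop matrices differ by at most $C\epsilon$, so the two laws of $(x_1,\dots,x_\tau)$ have divergence at most $C\epsilon^2v(\xi_k)$. The variable $U=1+\sum_{s\le\tau}\|x_s\|^2$ has mean at most $Cv(\xi_k)$ under both. Also

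$$
|\mathsf c^a-\mathsf c^{a'}|\le C\epsilon U,\qquad|\mathsf c^a+h_{k+1}(x_\tau)|\le C\Lambda_\Pi U.
$$

By Lemma A3, each term is at most $C\Lambda_\Pi\epsilon\,\mathbb Ev(\xi_k)^{3/2}$ in absolute value. By Lemma A5, the sum is at most $C\Lambda_\Pi\epsilon n^2$. Take $\epsilon=1/(C\Lambda_\Pi n^2)$. Since $\log\Lambda_\Pi\le C$, we obtain $\log N\le Cm\log(2n)$. ∎

### B.3 Stability Analysis

Let $\mathcal G_k$ be generated by $\mathcal F_k$, the seeds, and every random draw made before Step 4 of epoch $k$.

On the good event, the expert $e^\circ$ passes every test, by Lemmas 9 and 11. So every expert that fails a test is deactivated. Each active expert $e$ therefore satisfies

$$
\|(\theta_i^e-\theta_i^*)V_i^{1/2}\|\le2r_i\quad\text{for all }i. \tag{8}
$$

**Proof of Theorem 12.** The second claim follows from Lemma 10(a) and Assumption 3.

For the first, suppose the conclusion of Lemma 9 has held up to the start of epoch $k$. This event is $\mathcal F_k$-measurable and implies (8). Write $v=v(\xi_k)$. By Lemma 10, the plan $a_k$ exceeds the bound in (1) by at most

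$$
\min\big\{\gamma v,\ 25r_{i_k}(Gv)^{3/2}\omega_k\big\}.
$$

The fallback plan stays below that bound by at least $\gamma v$.

If $\lambda_k=1/2$, the mixture's excess is at most $\gamma v/2-\gamma v/2=0$. Otherwise it is at most $(1-\lambda_k)\lambda_k\gamma v-\lambda_k\gamma v\le0$. So (1) holds conditionally on $\mathcal G_k$, and hence conditionally on $\mathcal F_k$. ∎

### B.4 Regret Bound Analysis

**Proof of Proposition 13.** Fix $\mathcal I$ and condition on the seeds; we average over them at the end. Write $\Lambda=\Lambda_\Pi$. By Theorem 12, Lemma A5 applies whether or not the good event holds. A *block* consists of the epochs from one execution of Step 1 to the next.

*Step 1: predicted costs.* Let $\Omega_k$ be the normalizer of $p_k$. Deactivation only lowers it, so

$$
\log\Omega_{k+1}-\log\Omega_k\le-\eta\langle p_k,\ell_k\rangle+\eta^2\bar\ell^2 .
$$

On the good event, $e^\circ$ stays active. Therefore

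$$
\sum_k\langle p_k,\ell_k\rangle\le\sum_k\ell_k(e^\circ)+\bar\ell\,(H\log N+n/H).
$$

Condition on the history just before the first draw of a block. The losses and the distributions $p_k$ in that block are then deterministic. If $e_k\sim p_k$, then within the block,

$$
\mathbb P(e_{k+1}=e)=p_k(e)\exp(-\eta\ell_k(e))+\Big(1-\frac{\Omega_{k+1}}{\Omega_k}\Big)p_{k+1}(e)=p_{k+1}(e).
$$

By induction, $\mathbb E\ell_k(e_k)=\mathbb E\langle p_k,\ell_k\rangle$. Consequently

$$
\mathbb E\sum_k\ell_k(e_k)\le\sum_k\ell_k(e^\circ)+\bar\ell\,(H\log N+n/H+n\delta). \tag{9}
$$

*Step 2: actual costs.* Let $h_k^e$ be the functions of Lemma 6 for expert $e$ on its own model. Let $\mathsf c_k$ be the actual cost of epoch $k$, and define

$$
\Delta_k=\mathbb E\big[\mathsf c_k+h^{e_k}_{k+1}(\xi_{k+1})\mid\mathcal G_k\big]-\ell_k(e_k)-h_k^{e_k}(\xi_k).
$$

Summing over $k$, the $h$-terms telescope except where the expert changes. A change at epoch $k$ contributes at most $2\Lambda v(\xi_k)$. Inside a block, a change has conditional probability at most $1/H$ given $\xi_k$ and the past. Since $\mathbb Ev(\xi_k)\le C$,

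$$
\mathbb E\sum_k\mathsf c_k\le\mathbb E\sum_k\ell_k(e_k)+\mathbb E\sum_k\Delta_k+C\Lambda(1+n/H). \tag{10}
$$

For either plan $a$ in Step 4 of the algorithm,

$$
|\mathsf c^a+h^{e_k}_{k+1}(x_\tau)|\le\Lambda(1+S+\|x_\tau\|^2).
$$

By (2) and Lemma 10(a), we always have $|\Delta_k|\le10\Lambda Gv(\xi_k)$. On the good event, (8) and Lemma 10(b) give the sharper bound

$$
\Delta_k\le25\Lambda r_{i_k}(Gv(\xi_k))^{3/2}\omega_k+10\lambda_k\Lambda Gv(\xi_k)\le C\Lambda\bar rZ^{3/2}\omega_k . \tag{11}
$$

Here $\bar r$ is the largest radius used. Since $\|V_i\|\le1+nZ$, we have $\bar r^2\le CZ\log(2n/\delta)$.

*Step 3: widths.* Let $\iota_k\le Z$ be the sum of $\|z_t\|^2_{V_{i_k}^{-1}}$ over epoch $k$, using the matrices computed at the start of its block. The plan $a_k$ is run with probability at least $1/2$. Each of its states after the first has conditional second moment at least $I$. Hence

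$$
\omega_k^2\le2\,\mathbb E[\iota_k\mid\mathcal G_k].
$$

Let $U_j$ be the sum of the $\iota_k$ in block $j$. The data of that block multiply $\prod_i\det V_i$ by at least $1+U_j$. Therefore

$$
\sum_j\min\{1,U_j\}\le D:=2m(d+d_u)\log(1+nZ).
$$

Call an epoch *fresh* if the earlier $\iota$'s in its block sum to at most 1. This property is $\mathcal G_k$-measurable. At most $HD$ epochs are not fresh. The fresh epochs of block $j$ have total $\iota$ at most $(1+Z)\min\{1,U_j\}$. By Lemma A5,

$$
\mathbb E\sum_{k\text{ fresh}}\omega_k^2\le2\,\mathbb E[(1+Z)D]=\tilde O(m).
$$

Use (11) for fresh epochs on the good event, and $|\Delta_k|\le10\Lambda GZ$ elsewhere. Cauchy–Schwarz gives

$$
\mathbb E\sum_k\Delta_k\le C\Lambda\Bigg(\sqrt{\mathbb E[\bar r^2Z^3]\;n\;\mathbb E\sum_{k\text{ fresh}}\omega_k^2}+H\,\mathbb E[ZD]+n\sqrt{\delta\,\mathbb EZ^2}\Bigg).
$$

By Lemma A5, this is $\tilde O\big(\Lambda(\sqrt{mn}+mH)\big)$. Combine it with (9) and (10), using $\bar\ell\le2\Lambda$, $\log N=\tilde O(m)$ and $\sqrt{n/m}\le H\le2\sqrt{n/m}$. ∎

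**Proof of Theorem 14.** Apply Lemma 11 in both directions between $\Theta^*$ and $\Theta^{e^\circ}$. With full preview, it shows that the two values of $J_*^\Pi(\cdot,\mathcal I)$ differ by at most 1. With preview $L$, it then shows that the two values of $\mathfrak R^\Pi_{n,L}$ differ by at most 2. By the choice of $\pi^{e^\circ}$,

$$
J(\Theta^{e^\circ},\pi^{e^\circ},\mathcal I)\le J_*^\Pi(\Theta^*,\mathcal I)+\mathfrak R^\Pi_{n,L}(\Theta^*)+4 .
$$

Proposition 13 and $J_*^\Pi\le J_*$ finish the proof. ∎

**Proof of Theorem 15.** Put $m'=m-1$, $n_0=\lfloor n/(2m')\rfloor$, $\epsilon^2=c/\sqrt{n_0}$ and $A=\sqrt{1/2+\epsilon^2}$. Here $c\le0.01$ is a small absolute constant. For $s\in\{\pm1\}^{m'}$, define a plant as follows:

- mode 0 has $\theta_0=(0,0)$, $Q_0=2$ and $R_0=1$;
- mode $i\ge1$ has $\theta_i=(A,s_i\epsilon)$ and $Q_i=R_i=1$.

Take $\alpha=0.9$, $\beta=2$ and $\gamma=0.05$. Assumption 3 holds with one zero-input step as the fallback, and with estimates $(0,0)$ and $(A,0)$, once $\sqrt c\le\varepsilon_0$. The sequence repeats $(1,0,2,0,\dots,m',0)$ exactly $n_0$ times.

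In mode $i\ge1$, the relation $2A^2=1+2\epsilon^2$ gives

$$
c_t+2\,\mathbb E[x_{t+1}^2\mid x_t,u_t]-2x_t^2=2+2A^2(u_t+s_i\epsilon x_t/A)^2 .
$$

In mode 0, the left side equals $2+u_t^2$.

Let $S_i^\pm=\sum_{t:\sigma(t)=i}(u_t\pm\epsilon x_t/A)^2$. Let $F$ count the steps beyond the first in all epochs except the last. We may assume the expected cost is finite. Sum the identities up to the start of the last epoch, whose first step costs at least $2x_t^2$. This gives

$$
\mathbb E_s\sum_tc_t\ge4m'n_0+2\,\mathbb E_sF+\sum_i\mathbb E_sS_i^{s_i}.
$$

One-step plans with gain $-s_i\epsilon/A$ in mode $i$ and gain 0 in mode 0 are safe and cost exactly $4m'n_0$. Hence $J_*=4m'n_0$.

Suppose the regret is at most $R_0:=m'n_0\epsilon^2/10$ for every $s$. Then $\mathbb E_s\sum_tx_t^2\le5m'n_0$, and so

$$
\mathbb E_s\sum_{t:\sigma(t)\ne0}u_t^2\le2R_0+20m'n_0\epsilon^2\le21m'n_0\epsilon^2 .
$$

Let $s^{(i)}$ be $s$ with its $i$th sign flipped. The trajectory laws satisfy

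$$
\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^{(i)}})=2\epsilon^2\,\mathbb E_s\sum_{t:\sigma(t)=i}u_t^2.
$$

These divergences sum over $i$ to at most $42c^2m'$. Pinsker's inequality gives $\sum_i\mathrm{TV}(\mathbb P_s,\mathbb P_{s^{(i)}})\le5cm'$.

Let $X_i\in[0,1]$ be the fraction of mode-$i$ epochs that start with $|x|\ge1$. Such an epoch starts at $x_0$ or at the first noise value of the preceding mode-0 epoch, unless that epoch was prolonged. A standard normal has absolute value at least 1 with probability above $0.3$. Therefore

$$
\sum_i\mathbb E_sX_i\ge0.3m'-\mathbb E_sF/n_0\ge0.29m'.
$$

On every trajectory, $S_i^++S_i^-\ge2\epsilon^2n_0X_i$. Integrating against the common part of the two laws gives

$$
\mathbb E_sS_i^{s_i}+\mathbb E_{s^{(i)}}S_i^{-s_i}\ge2\epsilon^2n_0\big(\mathbb E_sX_i-\mathrm{TV}(\mathbb P_s,\mathbb P_{s^{(i)}})\big).
$$

Summing over $i$ and averaging over $s$ yields $R_0\ge0.24\,m'n_0\epsilon^2$, a contradiction. So some plant has regret above $R_0=cm'\sqrt{n_0}/10\ge c\sqrt{mn}/30$. ∎
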